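\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\ord}{ord}
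\DeclareMathOperator{\supp}{supp}

\title{A high-dimensional sparse FFT for quantized coefficients\\
when a constant fraction of the torus is corrupted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reconstruct a trigonometric polynomial $p$ with at most $s$ unknown frequencies in
$\{-N,\ldots,N\}^d$ from a black box that returns arbitrary values on a fixed but unknown set
of measure $\beta<1/2$ and has $L_2$ error at most $\delta$ elsewhere. We assume that $|p|\le K$
and that the Fourier coefficients belong to a known alphabet with spacing at least one.
If $\delta^{1-2\beta}K^{2\beta}\le 1/40$, a randomized method based on shifted rank-1 lattices
finds $p$ exactly with high probability. Up to logarithmic factors, it needs $d^3N^2s$ samples and
$d^4N^2s+d^2s^2$ exact arithmetic operations. To our knowledge, this is the first polynomial time
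sparse FFT that tolerates both an arbitrary corrupted set of constant measure and noise that is
only polynomially small. For integer coefficients and $s,N$ at least a suitable multiple of
$\log K$, the exponent in the admissible noise level $\delta\asymp K^{-2\beta/(1-2\beta)}$ is
optimal among all methods. For Gaussian integer coefficients we also treat $\beta\ge1/2$.
For fixed $\ell$, we compute a list of length at most $\ell$ containing every such polynomial that is
within $\delta$ of the black box on a set of measure at least
$\sqrt{\log(12K)/\log(K/\delta)}+2/\ell$. This takes time polynomial in $d$, $N$, $K/\delta$ and
the inverse failure probability.
\end{abstract}

\section{Introduction}

Sampling along a rank-1 lattice turns a function of many variables into a function of one
variable. This makes such lattices a convenient tool for the reconstruction of trigonometric
polynomials
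\[
 p=\sum_{\bk\in I}\hat p_{\bk}\,\chi_{\bk},\qquad \chi_{\bk}(\bx):=\e^{2\pi\ii\bk\cdot\bx},
 \qquad I\subset\hat G_N^d:=\{-N,\ldots,N\}^d,\quad |I|\le s,
\]
whose frequency set $I$ is unknown. K\"ammerer, Potts and Volkmer \cite{KPV}, building on
\cite{PV}, determine $I$ one component at a time. Up to logarithmic factors, they use $ds^2N$
exact samples and $d^2s^2N$ arithmetic operations. Their analysis leads to the question of how
large the set can be on which a sparse trigonometric polynomial is small, cf.\
\cite[Section~4.2]{KPV}.

The same question decides how much of the torus $\T^d$ is needed to identify $p$.
Suppose that we can only sample a function $f$ that is close to $p$ outside an unknown set $B$ of
measure $\beta$ and is arbitrary on $B$. A solver that silently fails in some region of its parameter
space is a black box of this kind. Two polynomials may then produce the same black box if their
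difference stays below the noise level outside a set of measure $2\beta$. In this paper we show,
for quantized coefficients, that a polynomial time method attains the noise exponent imposed by this
obstruction.

We first recall what is known. Noise tolerant sparse FFTs such as \cite{HIKP,KPT,CL} approximate
the large Fourier coefficients of the sampled function $f$. Even if $|f|,|p|\le K$, these may differ
from the coefficients of $p$ by an amount of order $\beta K$. Moreover, $B$ may carry almost all of the
energy of $p$, as it does for a Dirichlet kernel whose peak lies in $B$.

Algebraic methods correct errors at arbitrary positions. The sparse interpolation in \cite{CKP}
handles a fraction of order $1/s$ of wrong samples. For exact data one can also restrict $f$ to lines and
apply a Reed--Solomon decoder \cite{WB}, but this comes with no guarantee at polynomially small
noise levels. Stable fitting of polynomials of low degree with randomly located outliers is studied
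in \cite{GZ,KKP}.

The closest earlier work is that of Chen and De \cite{CD}. They give efficient algorithms for
Fourier sparse functions with randomly located outliers. For adversarially located outliers on the
one-dimensional torus, they show that a constant fraction can be tolerated if the coefficients are
granular, i.e., quantized, and that this fails without such an assumption. Their method for this case
is sample efficient, but no polynomial running time is obtained for it.

We give a polynomial time method for the adversarial case in every dimension. Let the coefficients of
$p$ belong to a known alphabet with spacing at least one, let $|p|\le K$, and let the $L_2$ error
outside $B$ be at most $\delta$. The function $f$ is fixed before sampling starts. Our results are as follows.
\begin{itemize}
\item If $\beta<1/2$ and $\delta^{1-2\beta}K^{2\beta}\le1/40$, then Algorithm~\ref{alg:main} returns
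$p$ with high probability, cf.\ Theorem~\ref{thm:main}. Up to logarithmic factors, it uses $d^3N^2s$
samples and $d^4N^2s+d^2s^2$ arithmetic operations. For instance, for a fixed finite alphabet and
$\beta=1/4$, noise of order $1/s$ is admissible.
\item For integer coefficients, the exponent in $\delta\asymp K^{-2\beta/(1-2\beta)}$ cannot be
improved by any method once $s$ and $N$ exceed a suitable multiple of $\log K$, cf.\
Theorem~\ref{thm:sharp}.
\item For Gaussian integer coefficients, it suffices that $|f-p|\le\delta$ on a set of measure
$\sqrt R+2/\ell$, where $R=\log(12K)/\log(K/\delta)$, if we accept a list of $\ell$ candidates, cf.\
Theorem~\ref{thm:list}. For fixed $\ell$ and fixed failure probability, the cost is polynomial in $d$,
$N$ and $K/\delta$. Thus any fixed $\beta<1$ is tolerated at a noise level that is polynomially
small in $K$.
\end{itemize}
As in \cite{KPV}, our complexities are polynomial in $N$, and not in $\log N$.

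The method tests whether all frequencies of $p$ lie in a given half-space. On each of a few randomly
shifted lattices, it solves a least squares version of the key equation of Welch and Berlekamp
\cite{WB}. The main new step is to fix the constant term of the error locator and to choose its
\emph{degree at random}. A classical identity for Toeplitz determinants \cite{GrSz} then bounds
the mean logarithm of the residual, regardless of where the outliers lie. We also use an inequality
of Mahler \cite{Ma} and the isolation argument of \cite{MVV,KS}. The list version borrows
multiplicities from Guruswami and Sudan \cite{GS}, powers of the key equation from power decoding
\cite{Ro}, the coefficientwise search from \cite{RR}, and the dimension-incremental strategy from
\cite{PV,KPV}.

Section~\ref{sec:pre} fixes the model and collects classical facts. The algorithm and its cost are given in
Section~\ref{sec:method}. Section~\ref{sec:theory} contains the three theorems, and
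Section~\ref{sec:conc} concludes.

\section{Prerequisites}\label{sec:pre}

\subsection{Signal model}\label{sec:model}

Let $d,N,s\in\N$ and $0<\delta<1\le K$. We write $\log$ for the natural logarithm and $|B|$ for the
Lebesgue measure of $B\subset\T^d\simeq[0,1)^d$.

An \emph{alphabet} is a set $\mathcal A\subset\{c\in\C\colon|c|\le K\}$ with $0\in\mathcal A$ and
$|c-c'|\ge1$ for distinct $c,c'\in\mathcal A$. The Gaussian integers of modulus at most $K$ are an
example, and other spacings are covered by scaling. Let $\Pi$ be the set of trigonometric polynomials
with at most $s$ terms, frequencies in $\hat G_N^d$, and coefficients in $\mathcal A$.

We have access to point values of a measurable function $f\colon\T^d\to\C$. We assume that there are
$p\in\Pi$ and a measurable set $B\subset\T^d$ with
\begin{equation}\label{eq:model}
 \|p\|_\infty\le K,\qquad |B|\le\beta,\qquad \int_{\T^d\setminus B}|f-p|^2\dd\bx\le\delta^2 .
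\end{equation}
Every value of $f$ is first projected onto the disc of radius $K$. This does not increase $|f-p|$, so we
assume $|f|\le K$ throughout.

We count exact arithmetic operations. Evaluating an elementary function, drawing a random number,
and finding the element of $\mathcal A$ at distance less than $1/2$ from a given number, if there is one,
count as one operation each.

\subsection{Logarithmic means and prediction errors}

The three lemmas of this subsection are classical in substance, cf.\ \cite{Ma,GrSz}. We include proofs of
the forms that we need.

\begin{lemma}\label{lem:mahler}
Let $g\neq0$ be a trigonometric polynomial on $\T^d$, and let $\bk$ be the lexicographically smallest
element of $\supp\hat g$. Then $\int_{\T^d}\log|g|\dd\bx\ge\log|\hat g_{\bk}|$.
\end{lemma}
\begin{proof}
Write $g=\sum_{j\ge k_1}g_j(x_2,\ldots,x_d)\e^{2\pi\ii jx_1}$. Jensen's formula gives
$\int_\T\log|g|\dd x_1\ge\log|g_{k_1}|$. Since $\log|g|$ is bounded above, we may integrate over the
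other variables and use induction on $d$.
\end{proof}

For $M\in\N$ we put $\zeta_j:=\e^{2\pi\ii j/M}$. For positive weights $\bw=(w_j)_{j=0}^{M-1}$ and
$0\le n<M$, the \emph{prediction error} is
\[
 \lambda_n(\bw):=\min\Big\{\frac1M\sum_{j=0}^{M-1}w_j|E(\zeta_j)|^2\colon
 E\in\C[\zeta],\ \deg E\le n,\ E(0)=1\Big\}.
\]

\begin{lemma}\label{lem:szego}
We have $\lambda_n(\bw)\ge\min_jw_j$ and $\prod_{n=0}^{M-1}\lambda_n(\bw)=\prod_{j=0}^{M-1}w_j$.
\end{lemma}
\begin{proof}
The first claim is a consequence of Parseval's identity. Let $G_n$ be the Gram matrix of
$1,\zeta,\ldots,\zeta^n$ in the weighted inner product, and put $\det G_{-1}:=1$. The Gram matrix of
$\zeta,\ldots,\zeta^n$ is $G_{n-1}$, and $\lambda_n(\bw)$ is the squared distance of $1$ from their span.
Hence $\lambda_n(\bw)=\det G_n/\det G_{n-1}$. The product equals $\det G_{M-1}$, and $G_{M-1}$ is
unitarily similar to $\operatorname{diag}(\bw)$ by the discrete Fourier transform.
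\end{proof}

The following continuous version is used only in Section~\ref{sec:list}.

\begin{lemma}\label{lem:szegocont}
Let $w\colon\T\to[1,W]$ be constant on each arc $[j/M,(j+1)/M)$, and let $n\ge M^2W^2$ be an integer.
There is a polynomial $E$ with $\deg E<n$, $E(0)=1$ and
\[
 \int_\T|E(\e^{2\pi\ii\theta})|^2w(\theta)\dd\theta\le3\exp\int_\T\log w(\theta)\dd\theta .
\]
\end{lemma}
\begin{proof}
Let $G$ be the Gram matrix of $1,\ldots,\zeta^{n-1}$ in $L_2(w)$. As above, $\det G$ is the product of $n$
prediction errors. These are non-increasing, so the last one is at most $(\det G)^{1/n}$.

Let $\mathcal F_n(h):=\frac1n|\sum_{a<n}\e^{2\pi\ii ah}|^2$ be the Fej\'er kernel. Hadamard's inequality in
a shifted discrete Fourier basis gives $\det G\le\prod_{j<n}(w*\mathcal F_n)(\theta+j/n)$ for every
$\theta$. We take logarithms and integrate over $\theta$. Since $w\ge1$, this yields
\[
 \frac1n\log\det G\le\int_\T\log(w*\mathcal F_n)\dd\theta\le\int_\T\log w\dd\theta+\|w*\mathcal F_n-w\|_1 .
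\]
For $|h|\le1/2$ we have $\|w(\cdot+h)-w\|_1\le MW|h|$ and $h^2\mathcal F_n(h)\le1/(4n)$. By the
Cauchy--Schwarz inequality, the last norm is at most $MW/(2\sqrt n)\le1/2$.
\end{proof}

\section{Method}\label{sec:method}

For a trigonometric polynomial $g$ and $\bz\in\Z^d$ we define
\[
 \ord_{\bz}(g):=\min\{\bk\cdot\bz\colon\hat g_{\bk}\ne0\},\qquad\ord_{\bz}(0):=\infty .
\]
The method keeps a polynomial $q$ consisting of the terms found so far. It computes
$\ord_{\bz}(p-q)$ for $2d+1$ neighboring vectors $\bz$, reads off one frequency of $p-q$, and
determines its coefficient. Since this coefficient is rounded to the alphabet, no error is passed on
to the next round.

\subsection{Algorithm}

Given a failure probability $\varepsilon\in(0,1)$, we use the parameters
\begin{align*}
 Z&:=8dN, & D_0&:=dN(Z+1), & D&:=2D_0+1,\\
 L&:=\log(1+4s^2K^2/\delta^2), & M&:=2D+\lceil DL\rceil, & T&:=\lceil8s+32\log(2/\varepsilon)\rceil,
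\end{align*}
\[
 H:=(2d+1)\lceil\log_2(D+1)\rceil+\lceil2L\rceil,\qquad
 r:=\big\lceil\tfrac12L^2\log(2TH/\varepsilon)\big\rceil .
\]
The value of $\beta$ is not needed. For $\by\in\C^M$ and $0\le n<M-2D$, let
\begin{equation}\label{eq:ls}
 \Psi_n(\by):=\min_{\substack{\deg E\le n,\ E(0)=1\\ \deg Q\le n+D}}\
 \frac1M\sum_{j=0}^{M-1}\Big(\delta\,|E(\zeta_j)|^2+\frac1\delta\,|E(\zeta_j)y_j-Q(\zeta_j)|^2\Big),
\end{equation}
where $E,Q\in\C[\zeta]$. A \emph{query} is a triple $(q,\bz,m)$ with $q\in\Pi$,
$\bz\in\{0,\ldots,Z+1\}^d$ and $m\in\{-D_0,\ldots,D_0+1\}$. It is \emph{true} if $\ord_{\bz}(p-q)\ge m$.
Note that $|\bk\cdot\bz|\le D_0$ for all $\bk\in\hat G_N^d$.

\begin{algo}[One detection iteration for a query $(q,\bz,m)$]\label{alg:iter}\leavevmode
\begin{enumerate}
\item Draw $\bx\in\T^d$ and $n\in\{0,\ldots,M-2D-1\}$ independently and uniformly.
\item Sample $f$ at the shifted rank-1 lattice $\bx_j:=\bx+j\bz/M \bmod\boldsymbol1$, $0\le j<M$, and
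set $y_j:=\zeta_j^{-m}\big(f(\bx_j)-q(\bx_j)\big)$.
\item Compute a minimizer $(E,Q)$ of \eqref{eq:ls}. Return $\Psi:=\Psi_n(\by)$, $Q(0)$ and $\bx$.
\end{enumerate}
\end{algo}

To \emph{test} a query, we perform $r$ independent detection iterations. We accept the query if the
product of the $r$ values $\Psi$ is at most one.

\begin{algo}[Reconstruction of $p$ from the corrupted black box $f$]\label{alg:main}
Set $q:=0$. Perform the following round $T$ times, stopping early if $q$ has $s$ terms. Then return $q$.
\begin{enumerate}
\item Draw $\bz\in\{1,\ldots,Z\}^d$ uniformly.
\item For each $\bv\in\{\bz,\bz\pm\be_1,\ldots,\bz\pm\be_d\}$, compute a value $o(\bv)$ for
$\min\{\ord_{\bv}(p-q),D_0+1\}$ by bisection, testing queries $(q,\bv,m)$. If $o(\bz)=D_0+1$, return $q$.
\item Set $k_t:=o(\bz+\be_t)-o(\bz)$ for $t=1,\ldots,d$. End the round unless
$k_t=o(\bz)-o(\bz-\be_t)$ for all $t$ and $\bk\in\hat G_N^d\setminus\supp\hat q$.
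\item Repeat up to $\lceil2L\rceil$ times: Run Algorithm~\ref{alg:iter} for $(q,\bz,o(\bz))$. If some
$c\in\mathcal A$ satisfies $|c\,\chi_{\bk}(\bx)-Q(0)|<1/2$, test $(q+c\chi_{\bk},\bz,o(\bz)+1)$. If
this query is accepted, set $q:=q+c\chi_{\bk}$ and end the round.
\end{enumerate}
\end{algo}

\subsection{Number of samples and arithmetic complexity}\label{sec:cost}

Put $\mathcal L:=\log\big(2dNsK/(\delta\varepsilon)\big)$. Each round contains at most $H$ tests and
$\lceil2L\rceil$ further detection iterations. We have $T=\OO(s\mathcal L)$, $H=\OO(d\mathcal L)$,
$r=\OO(\mathcal L^3)$ and $M=\OO(d^2N^2\mathcal L)$. Hence Algorithm~\ref{alg:main} uses
$\OO(ds\mathcal L^5)$ lattices and
\begin{equation}\label{eq:samples}
 \OO\big(d^3N^2s\,\mathcal L^6\big)
\end{equation}
samples.

For one lattice, forming the nodes takes $\OO(dM)$ operations. Evaluating $q$ at them takes
$\OO(ds+M\log M)$ operations with one FFT. The matrix of the normal equations of \eqref{eq:ls} is
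Hermitian and positive definite, has order less than $2M$, and consists of four Toeplitz blocks whose
entries are obtained by FFTs. It therefore has displacement rank at most four. Positive definite
systems of order $\OO(M)$ and bounded displacement rank can be solved in $\OO(M\log^2M)$
operations, cf.\ \cite{BA,Pan}. In total, Algorithm~\ref{alg:main} needs
\begin{equation}\label{eq:ops}
 \OO\big((d^4N^2s+d^2s^2)\,\mathcal L^8\big)
\end{equation}
arithmetic operations. Both bounds hold in every run.

\section{Theoretical results}\label{sec:theory}

\subsection{Exact reconstruction when less than half of the torus is corrupted}\label{sec:unique}

We begin with a deterministic statement about problem \eqref{eq:ls}.

\begin{lemma}\label{lem:key}
Let $g(\zeta)=\sum_{a=\nu}^{D}g_a\zeta^a$ with $-D\le\nu\le0$, let $\by\in\C^M$, and put
$w_j:=\delta+|y_j-g(\zeta_j)|^2/\delta$. Let $n,n'\ge0$ satisfy $n+n'=M-2D-1$, and let $(E,Q)$ be a
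minimizer of \eqref{eq:ls}.
\begin{enumerate}
\item[(i)] If $\nu=0$, then $\Psi_n(\by)\le\lambda_n(\bw)$ and
$|g_0-Q(0)|^2\le\lambda_n(\bw)\lambda_{n'}(\bw)$.
\item[(ii)] If $\nu<0$, then $|g_\nu|^2\le\Psi_n(\by)\,\lambda_{n'}(\bw)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\nu=0$ and $\tilde E$ attains $\lambda_n(\bw)$, then $(\tilde E,\tilde Eg)$ is feasible in \eqref{eq:ls}
and has the value $\lambda_n(\bw)$. This proves the first inequality in (i).

For any $\nu$, consider $U:=Eg-Q$. Its exponents lie in $[\nu,n+D]$. Its coefficient $U_\nu$ of $\zeta^\nu$
is $g_0-Q(0)$ if $\nu=0$ and $g_\nu$ if $\nu<0$. At the node $\zeta_j$ we have
$U=(Ey_j-Q)-E\,(y_j-g)$, so the Cauchy--Schwarz inequality gives
\[
 |U(\zeta_j)|^2\le w_j\Big(\frac1\delta|E(\zeta_j)y_j-Q(\zeta_j)|^2+\delta|E(\zeta_j)|^2\Big).
\]
Hence $\frac1M\sum_j|U(\zeta_j)|^2/w_j\le\Psi_n(\by)$.

Let $E'$ attain $\lambda_{n'}(\bw)$. The polynomial $\zeta^{-\nu}E'U$ has constant term $U_\nu$ and degree
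at most $n'+n+2D=M-1$. Its mean over the nodes is therefore $U_\nu$, and
\[
 |U_\nu|^2\le\Big(\frac1M\sum_jw_j|E'(\zeta_j)|^2\Big)\Big(\frac1M\sum_j\frac{|U(\zeta_j)|^2}{w_j}\Big)
 \le\lambda_{n'}(\bw)\,\Psi_n(\by).
\]
This proves (ii) and the second inequality in (i).
\end{proof}

A single prediction error depends on the positions of the outliers. By Lemma~\ref{lem:szego}, the
geometric mean over all degrees does not. This is the reason for drawing $n$ at random.

For the rest of this subsection we assume \eqref{eq:model} together with
\begin{equation}\label{eq:cond}
 0\le\beta<\tfrac12,\qquad\delta^{1-2\beta}K^{2\beta}\le\tfrac1{40}.
\end{equation}
In a detection iteration for $(q,\bz,m)$, we apply Lemma~\ref{lem:key} to
\begin{equation}\label{eq:g}
 g(\zeta):=\sum_{\bk}(\hat p_{\bk}-\hat q_{\bk})\,\chi_{\bk}(\bx)\,\zeta^{\bk\cdot\bz-m}.
\end{equation}
Its exponents lie in $[-D,D]$, and $g(\zeta_j)=\zeta_j^{-m}(p-q)(\bx_j)$. The weights are thus
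$w_j=\delta+|(f-p)(\bx_j)|^2/\delta$.

\begin{lemma}\label{lem:mean}
We have $\log(1/\delta)\ge2$, and in every detection iteration
$\E\log\lambda_n(\bw)=\E\log\lambda_{n'}(\bw)\le-1$.
\end{lemma}
\begin{proof}
Let $\Theta:=\int_{\T^d}\log(1+|f-p|^2/\delta^2)\dd\bx\ge0$. By Jensen's inequality, the complement of $B$
contributes at most $\log2$. Since $|f-p|\le2K$, the set $B$ contributes at most $\beta\log(5K^2/\delta^2)$.
By \eqref{eq:cond},
\[
 \Theta+\log\delta\le\log\big(2\sqrt5\,\delta^{1-2\beta}K^{2\beta}\big)\le\log(\sqrt5/20)<-2 .
\]
This gives the first claim and $\Theta\le\log(1/\delta)\le L/2$.

Both $n$ and $n'$ are uniform on $\{0,\ldots,M-2D-1\}$ and independent of $\bx$. By Lemma~\ref{lem:szego},
the $M$ numbers $\log(\lambda_i(\bw)/\delta)$ are non-negative and have the sum $\sum_j\log(w_j/\delta)$.
Each node $\bx_j$ is uniform on $\T^d$, so this sum has expectation $M\Theta$. Consequently,
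\[
 \E\log\lambda_n(\bw)\le\log\delta+\frac{M}{M-2D}\,\Theta\le\log\delta+\Theta+\frac{2\Theta}{L}\le-1 .\qedhere
\]
\end{proof}

Next, we show that the tests are reliable.

\begin{lemma}\label{lem:test}
For every query, the test gives the wrong answer with probability at most $\varepsilon/(2TH)$.
\end{lemma}
\begin{proof}
If the query is true, then \eqref{eq:g} has no negative exponents. Lemmas~\ref{lem:key}(i) and
\ref{lem:mean} give $\E\log\Psi\le-1$.

If it is false, put $\nu:=\ord_{\bz}(p-q)-m<0$. As a function of the shift, the coefficient
\[
 g_\nu(\bx)=\sum_{\bk\colon\bk\cdot\bz=\nu+m}(\hat p_{\bk}-\hat q_{\bk})\,\chi_{\bk}(\bx)
\]
is a non-zero trigonometric polynomial. Its non-zero coefficients are differences of elements of
$\mathcal A$ and have modulus at least one. Hence $\E\log|g_\nu(\bx)|\ge0$ by Lemma~\ref{lem:mahler}.
Lemmas~\ref{lem:key}(ii) and \ref{lem:mean} give $\E\log\Psi\ge1$.

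In both cases $\Psi\ge\delta$ by Parseval's identity. Since $|y_j|\le2sK$, the choice $(E,Q)=(1,0)$ shows
$\Psi\le\delta\e^L$. Thus $\log\Psi$ lies in an interval of length $L$. By Hoeffding's inequality, the test
errs with probability at most $\exp(-2r/L^2)\le\varepsilon/(2TH)$.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that $q\ne p$ consists of some of the terms of $p$, and replace every test by the correct
answer. Then a round of Algorithm~\ref{alg:main} either leaves $q$ unchanged or adds a further term of
$p$. The latter happens with probability at least $1/4$.
\end{lemma}
\begin{proof}
We have $o(\bv)=\ord_{\bv}(p-q)\le D_0$. Every frequency $\bk'$ of $p-q$ with $\bk'\cdot\bz=o(\bz)$ satisfies
\[
 o(\bz+\be_t)-o(\bz)\le k_t'\le o(\bz)-o(\bz-\be_t),\qquad t=1,\ldots,d .
\]
If the two bounds agree for all $t$, then the vector $\bk$ of step~3 is the only such frequency, and the round
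reaches step~4. Otherwise the round ends.

Fix $t$ and all components of $\bz$ except $z_t$. As a function of the real variable $z_t$, the minimum of
$\bk'\cdot\bz$ over the frequencies of $p-q$ is concave and piecewise linear with slopes in
$\{-N,\ldots,N\}$. It has at most $2N$ breakpoints. The two bounds differ only if a breakpoint lies in
$(z_t-1,z_t+1)$, which holds for at most $4N$ integers $z_t$. Hence step~4 is reached with probability at
least $1-4dN/Z=1/2$.

In step~4, the query $(q+c\chi_{\bk},\bz,o(\bz)+1)$ is true exactly if $c=\hat p_{\bk}$. In a detection
iteration for $(q,\bz,o(\bz))$ we may take $\nu=0$, and $g_0=\hat p_{\bk}\chi_{\bk}(\bx)$. By
Lemma~\ref{lem:key}(i), the value $c=\hat p_{\bk}$ is found whenever $\lambda_n(\bw)\lambda_{n'}(\bw)<1/4$.
Put $a:=2\log(1/\delta)\in[4,L]$ and $X:=a+\log(\lambda_n(\bw)\lambda_{n'}(\bw))$. Then $X\ge0$, and
$\E X\le a-2$ by Lemma~\ref{lem:mean}. Markov's inequality yields
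\[
 \PP(X\ge a-\log4)\le\frac{a-2}{a-\log4}\le1-\frac{0.6}{L}.
\]
All $\lceil2L\rceil$ repetitions therefore fail with probability at most $\e^{-1.2}<1/2$.
\end{proof}

Combining these lemmas gives our main result.

\begin{theorem}\label{thm:main}
Let $p\in\Pi$ and $f$ satisfy \eqref{eq:model} with $0\le\beta<1/2$ and
$\delta^{1-2\beta}K^{2\beta}\le1/40$. Then Algorithm~\ref{alg:main} returns $p$ with probability at least
$1-\varepsilon$. The numbers of samples and arithmetic operations are bounded by \eqref{eq:samples} and
\eqref{eq:ops}.
\end{theorem}
\begin{proof}
Consider first the idealized algorithm in which all tests are answered correctly. If $q=p$, it stops at the
latest in step~2 of the next round. By Lemma~\ref{lem:round}, its failure probability is at most
$\PP(Y<s)$, where $Y$ is binomial with parameters $T$ and $1/4$. Since $s\le T/8$, the Chernoff bound gives
$\PP(Y<s)\le\e^{-T/32}\le\varepsilon/2$.

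Run the actual algorithm with the same random choices outside the tests. The two runs agree until the
first wrong answer. There are at most $TH$ tests, and each uses fresh random numbers. By
Lemma~\ref{lem:test}, a wrong answer occurs with probability at most $\varepsilon/2$. The complexities were
determined in Section~\ref{sec:cost}.
\end{proof}

\subsection{Discussion of the assumptions}\label{sec:disc}

Theorem~\ref{thm:main} admits the noise level $\delta=40^{-1/(1-2\beta)}K^{-2\beta/(1-2\beta)}$. We now show
that the exponent of $K$ is optimal. It suffices to treat $d=1$, since further variables can be ignored.

We use the following observation. If $|p-p'|\le\delta$ outside $J:=[-\beta,\beta]$, let $f$ be equal to $p'$
on $[0,\beta]$ and to $p$ elsewhere. Then $f$ is within $\delta$ of $p$ outside $[0,\beta]$ and within $\delta$ of
$p'$ outside $[-\beta,0)$. For $p\ne p'$, no method can succeed with probability greater than $1/2$ in both
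cases.

\begin{theorem}\label{thm:sharp}
Let $0<\beta<1/2$ and $0<\tau<2\beta/(1-2\beta)$. There is $C=C(\beta,\tau)$ such that for every $K\ge C$ some
non-zero polynomial $g\in\Z[\zeta]$ of degree at most $C\log K$ satisfies
\[
 |g(\e^{2\pi\ii x})|\le K\ \text{ for all }x,\qquad|g(\e^{2\pi\ii x})|\le K^{-\tau}\ \text{ for }x\notin J .
\]
In particular, for integer coefficients and $s,N\ge C\log K+1$, the conditions \eqref{eq:model} with
$\delta=K^{-\tau}$ do not in general determine $p$.
\end{theorem}
\begin{proof}
Put $b:=2\beta$ and choose $\eta>0$ with $(b-3\eta)/(1-b+3\eta)>\tau$. Take an even continuous function
$\psi\colon\T\to[0,1]$ that is supported in $J$ and has integral at least $b-\eta/2$. Subtracting this
integral from a Fej\'er mean of $\psi$ of high order gives an even real trigonometric polynomial $h$ with
mean zero, $h<1-b+\eta$ on $\T$, and $h\le-b+3\eta/4$ outside $J$.

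On the unit circle, $h=\operatorname{Re}\tilde h$ for a polynomial $\tilde h$ with real coefficients and
$\tilde h(0)=0$. A Taylor polynomial $\phi$ of $\exp\tilde h$ of sufficiently high degree $n_0$ has real
coefficients and satisfies
\[
 \phi(0)=1,\qquad|\phi|\le\e^{1-b+\eta}\text{ on }\T,\qquad|\phi|\le\e^{-b+\eta}\text{ outside }J .
\]

Let $m\in\N$ and $n:=\lceil mn_0/\eta\rceil$. Every real polynomial $g$ of degree less than $n+mn_0$ has a unique
representation $g=\phi^mu+\zeta^nv$ with $\deg u<n$ and $\deg v<mn_0$. Indeed, the map from the coefficients
of $(u,v)$ to those of $g$ is triangular with unit diagonal. Since $(\e^{\eta m})^n(\e^{-m})^{mn_0}\ge1$,
Minkowski's theorem on linear forms provides a non-zero $g\in\Z[\zeta]$ for which all coefficients of $u$ are
bounded by $\e^{\eta m}$ and all coefficients of $v$ by $\e^{-m}$. Hence
$|g|\le n\e^{\eta m}|\phi|^m+mn_0\e^{-m}$ on the circle. For large $m$ we get
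\[
 |g|\le\e^{(1-b+3\eta)m}\text{ on }\T,\qquad|g|\le\e^{-(b-3\eta)m}\text{ outside }J .
\]
The choice $m:=\lfloor\log K/(1-b+3\eta)\rfloor$ proves the first claim for large $K$. The second follows
from the observation above with $p=0$ and $p'=g$.
\end{proof}

The alphabet cannot be replaced by upper and lower bounds on the non-zero coefficients. The necessity of
such an assumption is due to Chen and De \cite{CD}. We record a quantitative form, based on the
Dolph--Chebyshev window, which shows that exponentially small noise can then hide a frequency.

\begin{proposition}\label{prop:alphabet}
Let $0<\beta<1/2$ and $s=2n+1$. There are $p,p'$ with different frequency sets contained in $\{-n,\ldots,n\}$
and with all non-zero coefficients in $[1,3]$ such that $|p-p'|\le2s\,\e^{-\pi\beta(s-1)}$ outside $J$.
\end{proposition}
\begin{proof}
Let $g(x):=T_{2n}(\cos\pi x/\cos\pi\beta)$, where $T_{2n}$ is the Chebyshev polynomial. Then $g$ has real
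coefficients and frequencies in $\{-n,\ldots,n\}$, and $|g|\le1$ outside $J$. From
$1/\cos\pi\beta\ge\cosh\pi\beta$ we obtain $g(0)\ge\frac12\e^{2\pi\beta n}$. A coefficient $\hat g_{k^*}$ of
largest modulus satisfies $|\hat g_{k^*}|\ge g(0)/s$. Take $p:=2\sum_{|k|\le n,\,k\ne k^*}\chi_k$ and
$p':=p+g/\hat g_{k^*}$.
\end{proof}

\subsection{Gaussian integer coefficients and corruption of more than half of the torus}\label{sec:list}

For $\beta\ge1/2$ the black box need not determine $p$, so we ask for a short list. In this subsection, the
symbols $D$, $M$ and $Z$ no longer have the values of Section~\ref{sec:method}. We fix $\ell\in\N$ and put
\[
 \kappa:=K/\delta,\qquad R:=\frac{\log(12K)}{\log\kappa},\qquad\alpha_0:=\sqrt R+\frac1\ell .
\]
We assume $\alpha_0\le1$. The number $R$ plays the role of the rate of a code, and $\sqrt R$ corresponds to
the agreement required in \cite{GS}. We start in one dimension and write $\zeta=\e^{2\pi\ii\theta}$.

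\begin{lemma}\label{lem:list1}
Let $F\colon\T\to\C$ be constant on each arc $[j/M,(j+1)/M)$, with $|F|\le K$. In time polynomial in $M$, $D$
and $\kappa^\ell$, one can compute a list of at most $\ell$ Laurent polynomials, each with at most $K^2$ terms,
with the following property. It contains every Laurent polynomial $g$ that has Gaussian integer coefficients
and exponents in $[-D,D]$, is bounded by $K$ on $\T$, and satisfies $|F-g|\le2\delta$ on at least
$\alpha_0M$ of the arcs.
\end{lemma}
\begin{proof}
Put $\mu:=\lceil\ell\sqrt R\,\rceil\in\{1,\ldots,\ell\}$ and $\rho_a:=(2K)^a\kappa^{-\min\{a,\mu\}}$ for
$0\le a\le\ell$, and let $n:=\lceil M^2\kappa^{4\mu}\rceil$. A \emph{prefix of level $m$} is a Laurent
polynomial $q$ with Gaussian integer coefficients and exponents in $[-D,m-1]$. Its \emph{cost} is the minimum of
\[
 \sum_{a=0}^\ell\rho_a^{-2}\int_\T|u_a|^2\dd\theta,\qquad
 u_a:=\sum_{b=0}^a\binom ab(q-F)^{a-b}\zeta^{mb}\phi_b,
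\]
over all polynomials $\phi_0,\ldots,\phi_\ell$ of degree at most $n+2\ell D$ with $\phi_0(0)=1$. This is a
least squares problem whose entries are elementary integrals. We call $q$ \emph{cheap} if its cost is at most
$\tau:=3(\ell+1)\kappa^{2\mu(1-\alpha_0)}$.

We start with the prefix $0$ of level $-D$. For $m=-D,\ldots,D$, we extend each current prefix by $c\zeta^m$
for all Gaussian integers $c$ with $|c|\le K$, and we keep those extensions that are cheap at level $m+1$. At the
end we discard polynomials with more than $K^2$ terms. By Parseval's identity, this last step discards no $g$ as
in the statement. It remains to prove two claims.

\emph{Every truncation of such a $g$ is cheap.} Write $g=q+\zeta^mh$ with a prefix $q$ of level $m$ and a
polynomial $h$ of degree at most $2D$. Let $w$ be $1$ on the arcs on which $|F-g|\le2\delta$ and $\kappa^{2\mu}$
elsewhere. Take $E$ from Lemma~\ref{lem:szegocont} and set $\phi_b:=Eh^b$. Then $u_a=E\,(g-F)^a$. We have
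$|g-F|^{2a}\le\rho_a^2w$ everywhere, so the cost is at most $(\ell+1)\int_\T|E|^2w\dd\theta\le\tau$.

\emph{At most $\ell$ prefixes of level $m$ are cheap.} Suppose that $q_0,\ldots,q_\ell$ are distinct and cheap,
with minimizers $\phi_{i,b}$ and functions $u_{i,a}$. For fixed $\theta$, let $\Phi$ be the linear map that
sends each monomial $Y_0^{b_0}\cdots Y_\ell^{b_\ell}$ with $0\le b_i\le\ell$ to $\prod_i\phi_{i,b_i}$. The entry
$u_{i,a}$ arises from $(q_i-F+\zeta^mY_i)^a$ by replacing $Y_i^b$ with $\phi_{i,b}$. By multilinearity and
Vandermonde's formula,
\[
 \Delta:=\det(u_{i,a})_{i,a=0}^\ell=\Phi\Big[\prod_{i<j}\big(q_j-q_i+\zeta^m(Y_j-Y_i)\big)\Big].
\]
The data $F$ have cancelled, so $\Delta$ is a Laurent polynomial. Each $q_j-q_i$ has its lowest exponent
below $m$, and $\phi_{i,0}(0)=1$. Hence the lowest coefficient of $\Delta$ is the product of the lowest
coefficients of the $q_j-q_i$, which is a non-zero Gaussian integer. Lemma~\ref{lem:mahler} gives
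$\int_\T\log|\Delta|\dd\theta\ge0$.

On the other hand, Hadamard's inequality gives
$|\Delta|^2\le\prod_a\rho_a^2\cdot\prod_i\sum_a\rho_a^{-2}|u_{i,a}|^2$. We take logarithms, integrate and apply
Jensen's inequality to obtain $1\le\tau^{\ell+1}\prod_a\rho_a^2$. Since
$\sum_a\min\{a,\mu\}=\mu(\ell+1)-\mu(\mu+1)/2$ and $3(\ell+1)(2K)^\ell\le(12K)^\ell=\kappa^{\ell R}$, taking the
$(\ell+1)$-th root yields
\[
 1\le\kappa^{\ell R-2\mu\alpha_0+\mu(\mu+1)/(\ell+1)} .
\]
Therefore $\alpha_0\le\frac{\ell R}{2\mu}+\frac{\mu+1}{2(\ell+1)}\le\sqrt R+\frac1{\ell+1}$, which contradicts the
definition of $\alpha_0$.
\end{proof}

To keep the coefficients integral, we now restrict $p$ to lines through the origin. Such lines form a null set,
so we perturb the nodes slightly. For $\bv\in\Z^d$ and $0<\sigma<1$, let
\begin{equation}\label{eq:nodes}
 \bx_j:=\theta_j\bv+\bxi_j\bmod\boldsymbol1,\qquad0\le j<M,
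\end{equation}
where $\theta_j\in[j/M,(j+1)/M)$ and $\bxi_j\in[0,\sigma]^d$ are independent and uniform.

\begin{lemma}\label{lem:equi}
Let $A\subset\T^d$ be measurable. Let $\bv=a\bz+\bv_0$ with fixed $a\in\N$ and $\bv_0\in\Z^d$, and with $\bz$
uniform in $\{1,\ldots,Z\}^d$. The fraction $S$ of the nodes \eqref{eq:nodes} that lie in $A$ satisfies
\[
 \E(S-|A|)^2\le\frac{3d}{\sigma\sqrt Z}+\frac1M .
\]
\end{lemma}
\begin{proof}
Let $\boldsymbol X:=\theta\bv+\bxi$ and $\boldsymbol X':=\theta'\bv+\bxi'$, where $\theta,\theta'\in\T$ and
$\bxi,\bxi'\in[0,\sigma]^d$ are independent and uniform. Given $\bz$, the variable $S$ has mean
$Y:=\PP(\boldsymbol X\in A\mid\bz)$ and variance at most $1/M$. Moreover,
$\E Y^2=\PP(\boldsymbol X\in A,\boldsymbol X'\in A)$.

Given $\theta$ and $\theta'$, the $d$ pairs $(X_t,X_t')$ are independent. Let $\gamma$ be the uniform density on
$[0,\sigma]$. The density of each pair on $\T^2$ has Fourier coefficients of modulus
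\[
 |\hat\gamma_h\hat\gamma_{h'}|\,\Big|\frac1Z\sum_{z=1}^Z\e^{2\pi\ii az(h\theta+h'\theta')}\Big|,\qquad(h,h')\in\Z^2 .
\]
For $(h,h')\ne(0,0)$, the last factor has mean square $1/Z$ over $(\theta,\theta')$. Since
$\sum_h|\hat\gamma_h|^2=1/\sigma$, the $L_1$ distance of this density from $1$ has mean at most
$1/(\sigma\sqrt Z)$. Hence the density of $(\boldsymbol X,\boldsymbol X')$ is within $\eta:=d/(\sigma\sqrt Z)$ of
$1$ in $L_1(\T^{2d})$. It follows that $\E Y\ge|A|-\eta$ and $\E Y^2\le|A|^2+\eta$, so that
$\E(Y-|A|)^2\le3\eta$.
\end{proof}

Finally, we assemble the frequencies in a dimension-incremental way.

\begin{theorem}\label{thm:list}
Let $\ell\in\N$ be fixed, let $0<\delta<1\le K$ and $\varepsilon\in(0,1)$, and let $f\colon\T^d\to\C$ be measurable.
There are at most $\ell$ trigonometric polynomials $p$ with Gaussian integer coefficients, frequencies in
$\hat G_N^d$ and $\|p\|_\infty\le K$ such that
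\[
 \big|\{\bx\in\T^d\colon|f(\bx)-p(\bx)|\le\delta\}\big|\ge\sqrt{\frac{\log(12K)}{\log(K/\delta)}}+\frac2\ell .
\]
A randomized algorithm returns a list of length at most $\ell$ that contains all of them with probability at least
$1-\varepsilon$. Its numbers of samples and arithmetic operations are bounded by a polynomial in $d$, $N$,
$K/\delta$ and $1/\varepsilon$ that depends only on $\ell$.
\end{theorem}
\begin{proof}
If $\alpha_0>1$, there is no such $p$. Otherwise put $\sigma:=\delta/(4\pi dNK)$. Choose $Z$ and then
$M\ge28\pi dN^2ZK/\delta$, both of polynomial size, such that
\begin{equation}\label{eq:fail}
 (d+1)\,\ell^2\Big(\frac{K^4}{Z}+\frac{3d}{\sigma\sqrt Z}+\frac1M\Big)\le\frac{\varepsilon}{\ell+1}.
\end{equation}
For $\bv\in\Z^d$ with $\|\bv\|_1\le7dNZ$, \emph{decoding along $\bv$} means the following. We draw fresh nodes
\eqref{eq:nodes}, let $F$ take the value $f(\bx_j)$ on the $j$-th arc, and apply Lemma~\ref{lem:list1} with
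$D:=7dN^2Z$.

The algorithm builds lists $\mathcal S_t$ of Laurent polynomials in the variables $X_0,\ldots,X_t$. It draws
$\bz\in\{1,\ldots,Z\}^d$ uniformly and obtains $\mathcal S_0$ by decoding along $\bz$. For $t=1,\ldots,d$ it
performs three steps.
\begin{enumerate}
\item Let $\Omega$ be the set of all exponent vectors that occur in $\mathcal S_{t-1}$. Draw
$u_1,\ldots,u_{t-1}\in\{1,\ldots,Z\}$ uniformly and independently, and set
$\bu:=(u_1,\ldots,u_{t-1},0,\ldots,0)$. Put $h(\nu,k_1,\ldots,k_{t-1}):=\nu+\sum_{i<t}u_ik_i$. If $h$ is not
injective on $\Omega$, return the empty list.
\item Decode along $\bv:=(2N+1)(\bz+\bu)+\be_t$.
\item Keep each resulting polynomial all of whose exponents have the form $(2N+1)h(\omega)+k$ with
$\omega\in\Omega$ and $|k|\le N$. This representation is unique. Replace each exponent by the vector
$(\omega,k)$, and let $\mathcal S_t$ consist of the polynomials so obtained.
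\end{enumerate}
The output is $\mathcal S_d$ with $X_0=1$ and $X_t=\e^{2\pi\ii x_t}$. Every list has at most $\ell$ members with at
most $K^2$ terms each, so the cost is polynomial.

Fix $p$ as in the statement and let $A:=\{|f-p|\le\delta\}$. If $\bx_j\in A$ and $\theta$ lies in the $j$-th arc,
Bernstein's inequality gives
\[
 |F(\theta)-p(\theta\bv)|\le\delta+2\pi NK\Big(d\sigma+\frac{\|\bv\|_1}{M}\Big)\le2\delta .
\]
Since $|A|\ge\alpha_0+1/\ell$, decoding along $\bv$ finds $\sum_{\bk}\hat p_{\bk}\zeta^{\bk\cdot\bv}$ unless
$S<|A|-1/\ell$. By Lemma~\ref{lem:equi}, applied for fixed $\bu$, this has probability at most
$\ell^2\big(3d/(\sigma\sqrt Z)+1/M\big)$ for each of the $d+1$ directions. The map $\bk\mapsto\bk\cdot\bz$ fails
to be injective on $\supp\hat p$ with probability at most $K^4/Z$. In each step, $h$ fails to be injective on
$\Omega$ with probability at most $\ell^2K^4/Z$. By \eqref{eq:fail}, none of these events occurs with probability
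at least $1-\varepsilon/(\ell+1)$.

In this case, we claim that $\mathcal S_t$ contains
\[
 p_t:=\sum_{\bk}\hat p_{\bk}X_0^{\bk\cdot\bz}X_1^{k_1}\cdots X_t^{k_t},\qquad t=0,\ldots,d .
\]
This is clear for $t=0$. Suppose that $p_{t-1}\in\mathcal S_{t-1}$. No terms of $p_{t-1}$ cancel, so
$\omega:=(\bk\cdot\bz,k_1,\ldots,k_{t-1})$ lies in $\Omega$ for each $\bk\in\supp\hat p$. Since
$\bk\cdot\bv=(2N+1)h(\omega)+k_t$, step~3 turns $\sum_{\bk}\hat p_{\bk}\zeta^{\bk\cdot\bv}$ into $p_t$. Hence the
output contains $p$.

If there were $\ell+1$ such polynomials, a list of length $\ell$ would contain all of them with probability at least
$1-\varepsilon>0$, which is impossible. So there are at most $\ell$, and the union bound completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

We showed that a sparse trigonometric polynomial with quantized coefficients can be reconstructed exactly, in
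any dimension and in polynomial time, when the black box is wrong on an arbitrary fixed set of measure
$\beta<1/2$ and the remaining noise satisfies $\delta^{1-2\beta}K^{2\beta}\le1/40$. The number of samples is
linear in the sparsity up to logarithmic factors, and the noise exponent is optimal for integer coefficients. For
Gaussian integer coefficients and suitably small noise, a short list can be computed even when most of the torus is
corrupted.

Our results are theoretical. We have not analyzed rounding errors or performed numerical tests. We also do not
know whether the same noise level can be tolerated in time polynomial in $\log N$, or in time almost linear in $s$.

\end{document}
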